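# Sparsity Changes the Rate: Optimal Confidence Intervals for Discovering the Lorenz Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse regression is widely used to discover governing equations from a noisy trajectory, and solvers such as OKRidge can certify that a model minimizes the regression loss. We ask how long a trajectory is needed to certify a statement about the true equations. We answer this for the classical Lorenz system with a monomial library of any degree. Let $T$ be the trajectory length and $\sigma=o(1/\sqrt{\log T})$ the noise level. The shortest valid confidence interval for the coefficient of an absent term has width either $\sigma/\sqrt T$ or $\sigma/T$, up to a factor $\sqrt{\log(T/\sigma)}$. The periods of the periodic orbits and the sparsity level decide which case occurs. If the model may have one term beyond the seven true ones, almost every candidate has the fast rate. If it may have seven more, every absent term below the top degree has the slow rate. A tight $\ell_0$ constraint therefore reduces the required trajectory length quadratically.

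## 1 Introduction

The goal of equation discovery is to recover a differential equation from one noisy trajectory. The standard approach [1] estimates the derivatives $y$, evaluates a library of candidate terms to form a matrix $X$, and solves a sparse regression such as

$$\min_\beta\ \|y-X\beta\|_2^2+\lambda\|\beta\|_2^2\quad\text{subject to}\quad\|\beta\|_0\le k. \tag{1}$$

MIOSR [2] and OKRidge [3] solve (1) to certified optimality. Both are tested on the Lorenz system, with success measured as a function of trajectory length.

Such a certificate concerns the loss. A scientist also wants a certificate about the system, for example that a term left out of the model has coefficient smaller than $\delta$. How long a trajectory does this require, and how much does the sparsity constraint help?

Ordinary regression suggests $T\approx\sigma^2/\delta^2$, with sparsity affecting only the constant when the library is fixed. However, Horbelt and Timmer [4] observed numerically that Lorenz parameters can be estimated faster. To our knowledge, no such rate has been proved for this attractor. One obstacle is that it contains an equilibrium, so the shadowing theory of uniformly hyperbolic flows does not apply [5].

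We determine the optimal rates. Our contributions are:

(1) We prove that trajectories of two nearby systems separate by an extra factor $\sqrt T$, unless the perturbation preserves the period of every periodic orbit to first order (Theorem 3.1).

(2) We construct confidence intervals that are valid for every $k$-sparse system and every initial condition. On Lorenz data they attain width $\sigma/T$ or $\sigma/\sqrt T$, up to a logarithmic factor, according to an explicit criterion. We prove matching lower bounds for every absent term (Theorems 3.2 and 3.3).

(3) We show that the exponent depends on $k$. Almost all absent terms have rate $1/T$ when $k=8$, and almost all have rate $1/\sqrt T$ when $k\ge14$ (Theorem 4.1).

The results concern the Lorenz equations at their classical parameters and use no unproved dynamical hypothesis.

## 2 Preliminary: Honest Intervals and Periods

Appendix A discusses earlier work. The Lorenz vector field is

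$$f(x)=\big(10(x_2-x_1),\ \ 28x_1-x_2-x_1x_3,\ \ x_1x_2-\tfrac83x_3\big).$$

Let $\Lambda$ be its attractor and $\mu$ its physical measure. The library $\psi_1,\dots,\psi_p$ consists of all monomial fields $x^\alpha\mathbf e_i$ of degree at most $D$, where $D\ge2$. Write $f_\beta=\sum_j\beta_j\psi_j$. Then $f=f_{\beta^*}$ with $\|\beta^*\|_0=7$. Term $j$ is *absent* if $\beta_j^*=0$.

Let $x(t)$ solve $\dot x=f(x)$ with $x(0)\sim\mu$. We observe

$$dY_t=x(t)\,dt+\sigma\,dW_t,\qquad 0\le t\le T, \tag{2}$$

where $W$ is an independent Brownian motion in $\mathbb R^3$. This is the usual idealization of sampling at spacing $\Delta$ with noise variance $\sigma^2/\Delta$.

We fix $D$ and $k\ge7$, let $T\to\infty$, and assume $\sigma^2\log T\to0$. For fixed noise per sample, this means that the sampling rate grows faster than $\log T$. We write $\ell=\log(T/\sigma)$, and $\|\cdot\|$ denotes the norm of $L^2[0,T]$.

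Fix a speed bound $M>\max_\Lambda|f|$. The model class is

$$\mathcal M_k=\{(\beta,z):\ \|\beta\|_0\le k,\ \ \dot z=f_\beta(z)\text{ and }|\dot z|\le M\text{ on }[0,T]\}.$$

A possibly randomized interval $I_j(Y)$ is *honest* if, for every $(\beta,z)\in\mathcal M_k$, it contains $\beta_j$ with probability at least $0.95$ when $z$ replaces $x$ in (2). Honesty rules out simply guessing that small coefficients are zero. We study the width $|I_j|$ on Lorenz data.

Every periodic orbit $\gamma\subset\Lambda$ persists for $\beta$ near $\beta^*$. Let $\nabla P_\gamma\in\mathbb R^p$ be the gradient of its period at $\beta^*$, and define

$$K=\{d\in\mathbb R^p:\ \nabla P_\gamma\cdot d=0\text{ for every periodic orbit }\gamma\subset\Lambda\}.$$

**Definition 2.1.** Term $j$ is *$k$-slow* if some $d\in K$ has $d_j\ne0$ and $|\mathrm{supp}(\beta^*)\cup\mathrm{supp}(d)|\le k$. Otherwise it is *$k$-fast*.

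## 3 Methodology

We first determine which systems have a trajectory close to $x$. We then turn this into a confidence interval, and finally show that the interval cannot be substantially shortened. Proofs are in Appendix C.

### 3.1 Separation of Trajectories

For $\varepsilon>0$, let $\mathcal T$ be the set of pairs $(\beta,z)$ with $\beta\in\mathbb R^p$, $\dot z=f_\beta(z)$, and $\sup_{[0,T]}|z-x|\le\varepsilon$.

**Theorem 3.1.** *There is $\varepsilon>0$ with the following property. For every $\eta>0$ there is $C$ such that, for all large $T$, with probability at least $1-\eta$:*

*(a) Every $(\beta,z)\in\mathcal T$ with $\|z-x\|\le1$ satisfies*

$$\sqrt T\,|\beta-\beta^*|+T\,\mathrm{dist}(\beta-\beta^*,K)\le C\|z-x\|. \tag{3}$$

*(b) For every $r\in(0,1]$, the trajectories in $\mathcal T$ can be covered by $(T^C/r)^{p+6}$ balls of radius $r$ in $L^2$.*

The idea is as follows. A slightly different system has an orbit that visits almost the same points as $x$, in the same order, but on a different clock. To first order, its delay at time $t$ is $\sum_j(\beta_j-\beta^*_j)A_j(t)$, where $A_j$ accumulates the effect of term $j$ on the timing.

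The delay is visible in the data, so the data contain a linear regression with features $A_j$. After a linear trend is removed, these features behave like random walks. Their Gram matrix grows like $T^2$ rather than $T$. The directions with neither a trend nor a random walk are exactly those in $K$.

The difficulty is the equilibrium at the origin. An orbit that passes near it lingers there, and its delay is a singular function of $\beta$. We can control three derivatives of the delay because the ratio of the unstable to the weak stable eigenvalue, about $4.44$, exceeds $4$.

### 3.2 Confidence Interval Calculation

We use a split likelihood ratio [6], splitting the data by added noise [7]. Let $W'$ be a new Brownian motion and set $Y^\pm=Y\pm\sigma W'$. Given the trajectory, these are independent observations with noise level $\sqrt2\sigma$. Their log-likelihoods are

$$\mathcal L^\pm(z)=\frac1{2\sigma^2}\Big(\int_0^Tz\cdot dY^\pm-\tfrac12\|z\|^2\Big).$$

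1. **Screen.** Divide $[0,T]$ into equal windows of length $h\in[\sigma\sqrt\ell,2\sigma\sqrt\ell]$. Keep the pairs $(\beta,z)\in\mathcal M_k$ such that every window $J$ satisfies
$$\Big|\int_J(z\,dt-dY^+)\Big|\le10\,\sigma\sqrt{h\ell}. \tag{4}$$
2. **Fit.** Let $\hat z$ maximize $\mathcal L^+$ over the kept pairs, up to an additive error of $1$.
3. **Certify.** Let $I_j$ be the smallest interval containing $\beta_j$ for all kept pairs with $\mathcal L^-(z)\ge\mathcal L^-(\hat z)-\log40$.

If no pair is kept, the interval is empty. The procedure is not given $\beta^*$ or its support.

**Theorem 3.2.** *For large $T$, the intervals $I_j$ are honest. On Lorenz data,*

$$|I_j|=O_P\big(\sigma\sqrt\ell/T\big)\ \text{ if term $j$ is $k$-fast},\qquad |I_j|=O_P\big(\sigma\sqrt{\ell/T}\big)\ \text{ for every }j.$$

### 3.3 Matching Lower Bounds

**Theorem 3.3.** *There is $c>0$ such that, for large $T$ and any honest interval $I_j$, each of the following holds with probability at least $0.8$ on Lorenz data.*

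*(a) If term $j$ is $k$-slow, then $|I_j|\ge c\sigma/\sqrt T$.*

*(b) If term $j$ is absent and $k\ge8$, then $|I_j|\ge c\sigma/T$.*

*(c) If term $j$ is absent, $k\ge8$, and $I_j$ remains honest when $z$ may restart from a new state at each integer time, then $|I_j|\ge c\sigma/\sqrt T$.*

Part (c) shows where the gain comes from. A method that treats short windows as separate trajectories cannot attain the fast rate, however well it solves its optimization problem.

## 4 The Effect of the Sparsity Level

**Theorem 4.1.** *(a) If $k\ge14$, every absent term of degree less than $D$ is $k$-slow.*

*(b) The fraction of library terms that are $8$-fast tends to $1$ as $D\to\infty$.*

Together with Section 3, this gives the following rates, up to logarithmic factors.

| Sparsity level | Absent terms covered | Optimal width | Length needed to certify $\lvert\beta_j\rvert\le\delta$ |
|---|---|---|---|
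| $k=8$ | all but a vanishing fraction | $\sigma/T$ | $\sigma/\delta$ |
| $k\ge14$, or no constraint | all of degree below $D$ | $\sigma/\sqrt T$ | $\sigma^2/\delta^2$ |

A small polynomial change of coordinates creates new terms without changing any period. Seven spare terms are enough to hide any given term inside such a change. One spare term is almost never enough.

**Limitations.** The results are asymptotic, and their constants depend on $D$. They do not cover fixed $\sigma$. Theorem 4.1(b) does not name the exceptional terms, and for $9\le k\le13$ we give only the criterion of Definition 2.1. That a given term is fast can be confirmed from the period gradients of finitely many orbits, but we have not done this computation. Finally, the intervals are defined by a nonconvex program, for which we give no fast solver.

## 5 Conclusion

For the Lorenz system, the trajectory length needed to rule out a term is governed by the periods of periodic orbits. With a tight sparsity constraint, it is usually the square root of what ordinary regression suggests. This gives a statistical reason to enforce $\ell_0$ constraints exactly, and motivates certifiably optimal solvers that fit whole trajectories.

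# Appendix

## A Related Work

**Sparse Identification of Dynamical Systems:** Tran and Ward [8] prove exact recovery of Lorenz-like systems from data in which some samples are corrupted. Shumaylov et al. [9] prove identifiability from one chaotic trajectory and a stability bound for least squares. Hokanson et al. [10] fit exact trajectories and compare the errors numerically with the Cramér–Rao bound. Islam et al. [11] construct post-selection intervals for SINDy, also by splitting the noise. These works do not determine the optimal dependence on $T$.

**Parameter Estimation in Chaotic Systems:** The closest work is that of Horbelt and Timmer [4]. They found faster than square-root scaling numerically, including for the Lorenz system, and derived formulas in special cases. Hung [12] related parameter estimation to shadowing, and [13] surveys the area. With unbounded noise of fixed size, recovering the trajectory itself can fail [14, 15]. Our condition on $\sigma$ avoids that regime.

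**Techniques:** Solving for the unstable coordinate backward and the stable coordinate forward is Shilnikov's cross form [16]. The time dilation of a shadowing orbit is also used in sensitivity analysis [17]. Lemma C.4 adapts Livšic's argument [18] to an unbounded cocycle. The two-point lower bound for intervals is standard [19].

## B Background Concepts

Let $\varphi_t$ be the Lorenz flow. Constants $c,C>0$ may change from line to line. We use the following known facts.

**(B1) Singular hyperbolicity [20, 21].** The attractor $\Lambda$ is the maximal invariant set in a neighborhood of itself, and its only equilibrium is the origin. It has a continuous invariant splitting $E^s\oplus E^{cu}$ with $f\in E^{cu}$. The line $E^s$ is contracted, and area in the plane $E^{cu}$ is expanded, at uniform exponential rates.

**(B2) Geometry [22–26].** The strong stable foliation is $C^1$ near $\Lambda$. The quotient of the return map along it is a piecewise expanding, locally eventually onto interval map with a bounded invariant density. The measure $\mu$ is ergodic with support $\Lambda$, and its conditional measures on local unstable manifolds are equivalent to arc length. The stable manifold of any periodic orbit crosses each such manifold transversally. The transverse homoclinic points of some periodic orbit are dense in $\Lambda$.

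**(B3) Statistics [27, 28].** Lipschitz functions satisfy $|\mathrm{Cov}_\mu(g,g'\circ\varphi_t)|\le Ce^{-ct}\|g\|_{\rm Lip}\|g'\|_{\rm Lip}$. Time integrals of vector-valued Lipschitz functions satisfy the functional central limit theorem.

**(B4) No nonzero polynomial vanishes on $\Lambda$.** Otherwise the Zariski closure of $\Lambda$, which is invariant and contains infinitely many periodic orbits, would contain an invariant algebraic surface. There is none at the classical parameters [29].

**(B5) Linearization.** The eigenvalues at the origin are $\lambda_u,-\lambda_{ss},-\lambda_s$, where

$$\lambda_u=\tfrac12(\sqrt{1201}-11),\qquad\lambda_{ss}=\tfrac12(\sqrt{1201}+11),\qquad\lambda_s=\tfrac83.$$

Comparing rational and irrational parts shows that they are nonresonant. By [30], for $\beta$ near $\beta^*$ there are local coordinates $\xi$, jointly $C^5$ in the state and $\beta$, in which $f_\beta$ is linear and diagonal. Both $\nu=\lambda_u/\lambda_s>4.4$ and $\lambda_{ss}/\lambda_s$ exceed $4$.

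**Passages near the origin.** Rescale so that the coordinates $\xi$ cover $[-2,2]^3$ and this cube is a small neighborhood of the origin. Since $f\in E^{cu}$, points of $\Lambda$ in the unit cube have $|\xi_2|\le\frac12$. A *passage* through the unit cube therefore has the following form, with $q>0$:

$$\text{entry }(\pm q^{\lambda_u/\lambda_s},\zeta,\pm1),\qquad\text{exit }(\pm1,\zeta q^{\lambda_{ss}/\lambda_s},\pm q),\qquad\text{duration }\lambda_s^{-1}\log(1/q). \tag{5}$$

The same formulas hold for $f_\beta$ with its own eigenvalues. The entry point is at distance $q^\nu$ from the local stable manifold of the origin. So the $C^1$ foliation and bounded density in (B2) give

$$\text{expected number of passages per unit time with }q\le h\ \text{ is }\ O(h^\nu). \tag{6}$$

A time is *regular* if the orbit is then outside the open unit cube. We consider only orbits that do not tend to the origin in either time direction.

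## C Derivations and Proofs

### C.1 Proof of Theorem 3.1

Steps 1 and 2 construct the orbit of $f_\beta$ that follows $x$. Steps 3 to 5 analyze its delay. Step 6 compares it with an arbitrary element of $\mathcal T$.

#### Step 1: Cutting an orbit into blocks

Let $x$ be an orbit in $\Lambda$. For regular $t$, let $N_t$ be the plane through $x(t)$ normal to $f$. Projecting $E^{cu}$ and $E^s$ along $f$ gives two lines in $N_t$, at an angle bounded below. Unit vectors on them define coordinates $v=(v^u,v^s)$, which we measure in the maximum norm.

The linearized Poincaré map from $N_s$ to $N_t$ is diagonal in these coordinates. The size of its first entry is the area expansion times $|f(x(s))|/|f(x(t))|$. Since $|f|$ is bounded below at regular times, (B1) gives $T_0\ge3$ such that the two entries have size at least $4$ and at most $\frac14$ whenever $t-s\ge T_0$.

Call a passage *deep* if it lasts at least $T_0$. If the gap from a deep passage to the next is at most $3T_0$, the passage and the gap form one block. Otherwise the passage is a block by itself, and we cut the gap at regular times into blocks of length between $T_0$ and $3T_0$. Finite gaps are cut greedily from the left, so for $\mu$-almost every orbit the construction commutes with time shifts.

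Let the blocks be $[t_i,t_{i+1}]$. Let $q_i$ be the parameter $q$ of the deep passage in block $i$, or $1$ if there is none. We write $v_i$ for a point of $N_{t_i}$.

**Lemma C.1.** *There are $\varepsilon_0,\varepsilon_1>0$ and functions $H_i,\tau_i,Q_i$ of $(v^u_{i+1},v^s_i,\beta)$, defined within $\varepsilon_0$ of $(0,0,\beta^*)$, with uniformly bounded $C^4$ norms. The map $H_i$ is $\frac12$-Lipschitz in $(v^u_{i+1},v^s_i)$. At $(0,0,\beta^*)$ we have $H_i=0$ and $Q_i=q_i$. All constants are independent of $x$ and $i$. Moreover:*

*(a) If $Q_i>0$ and*

$$(v_i^u,v^s_{i+1})=H_i(v^u_{i+1},v^s_i,\beta), \tag{7}$$

*then an orbit segment of $f_\beta$ runs from $v_i$ to $v_{i+1}$ in time*

$$r_i=\tau_i+\lambda_s(\beta)^{-1}\log(1/Q_i). \tag{8}$$

*Two such segments, compared at equal times after their starts, differ by at most $C$ times the total difference in $(v^u_{i+1},v^s_i,\beta,r_i)$.*

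*(b) If $|\beta-\beta^*|\le\varepsilon_1$, every orbit of $f_\beta$ that stays within $\varepsilon_1$ of $x$ during block $i$ is such a segment between its crossings of $N_{t_i}$ and $N_{t_{i+1}}$.*

*Proof.* We parametrize nearby segments by $y\in\mathbb R^2$. If the block has no deep passage, take $y=v_i$ and $Q_i\equiv1$. Otherwise take $y=(q,\zeta)$ from (5) and $Q_i=q$. We allow $q\le0$ by reading the powers of $q$ as zero. Both exponents exceed $4$, so the entry and exit points remain $C^4$ functions of $(y,\beta)$.

The rest of the segment lasts a bounded time $\tau_i$. Hence $v_i$, $v_{i+1}$ and $\tau_i$ are $C^4$ in $(y,\beta)$ with uniform bounds.

Consider a variation $\delta y$ at the segment of $x$. Since $\zeta$ is a coordinate of the entry point and $q$ is a coordinate of the exit point, $|\delta y|\le C(|\delta v_i|+|\delta v_{i+1}|)$. By the choice of $T_0$,

$$|\delta v^u_i|\le\tfrac14|\delta v^u_{i+1}|,\qquad|\delta v^s_{i+1}|\le\tfrac14|\delta v^s_i|.$$

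So $y\mapsto(v^u_{i+1},v^s_i)$ has a uniformly invertible derivative there. The inverse function theorem gives $H_i,\tau_i,Q_i$ on a box of uniform size. Shrinking the box makes $H_i$ a $\frac12$-Lipschitz map.

For the comparison in (a), use Gronwall's inequality outside the deep passage. At time $t$ into a passage of duration $r$, the position is

$$(\pm e^{-\lambda_u(r-t)},\ \zeta e^{-\lambda_{ss}t},\ \pm e^{-\lambda_st}),$$

which is uniformly Lipschitz in $(r,\zeta,\beta)$.

For (b), an orbit within $\varepsilon_1$ of $x$ enters and leaves the deep passage through the same faces as $x$, at nearby points. Its parameter $y$ is thus within $C\varepsilon_1$ of that of $x$. It suffices to take $\varepsilon_1\ll\varepsilon_0$. ∎

Suppose $v$ and $v'$ solve (7) for $a\le i<b$, with parameters $\beta$ and $\beta'$. For $a<i<b$, the differences $D_i=|v_i-v_i'|$ satisfy

$$D_i\le\tfrac12\max(D_{i-1},D_i,D_{i+1})+C|\beta-\beta'|.$$

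Iterating gives

$$|v_i-v_i'|\le C|\beta-\beta'|+2^{-\min(i-a,\,b-i)}(D_a+D_b). \tag{9}$$

#### Step 2: The continuation and its delay

For $\beta=\beta^*+d$ with $|d|\le\varepsilon_1$, the equations (7) for all $i\in\mathbb Z$ define a contraction of the $\varepsilon_0$-ball of bounded sequences. Its fixed point $v(\beta)$ is $C^3$ in $\beta$ with uniformly bounded derivatives. We call it the *continuation* of $x$.

The continuation may fail to be an orbit, because some $Q_i$ may be nonpositive. However, on any stretch of blocks where $|d|\le cq_i$, we have $Q_i\ge q_i/2$. There it is a true orbit, and (8) gives $|\partial_\beta^nr_i|\le Cq_i^{-n}$ for $n=1,2,3$.

For regular $s<t$ in such a stretch, let $\Theta_d(s,t)$ be the time this orbit takes from $N_s$ to $N_t$, minus $t-s$. Taylor's formula defines a linear form $A$ and a quadratic form $B$ with

$$\Theta_d(s,t)=A(s,t)[d]+B(s,t)[d]+O\Big(|d|^3\sum q_i^{-3}\Big),\qquad |A|\le C\sum q_i^{-1},\quad|B|\le C\sum q_i^{-2}. \tag{10}$$

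The sums run over the blocks meeting $[s,t]$. Both forms are additive over adjacent intervals. They are also defined for endpoints within distance $1$ of a regular time, and are uniformly Lipschitz under small moves of such endpoints.

If $x$ is a periodic orbit $\gamma$, uniqueness of the fixed point shows that the continuation is the perturbed periodic orbit. So $A$ over one period equals $\nabla P_\gamma$.

Let $t^+$ be the first regular time at or after $t$. Write $\Theta_d(t)$, $A(t)$ and $B(t)$ for the values on $[0^+,t^+]$, and $q(t)$ for the $q_i$ of the block containing $t$. Normalize the continued orbit $z$ to cross $N_{0^+}$ at time $0^+$. Lemma C.1(a) gives

$$|z(t+\Theta_d(t))-x(t)|\le C|d|/q(t). \tag{11}$$

When $x(0)\sim\mu$, the processes $A$ and $B$ have stationary increments. By (6), $\mathbb E\,q(0)^{-r}<\infty$ for $r<\nu$. Also, the blocks meeting $[-T,2T]$ satisfy

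$$\sum q_i^{-3}=O_P(T),\qquad\mathbb P\big(\min q_i\ge T^{-1/4}\big)\to1. \tag{12}$$

#### Step 3: The delay depends weakly on the distant past and future

Let $x$ and $x'$ be orbits in $\Lambda$ that stay within $\varepsilon_1/2$ of each other on an interval. To a subinterval $[s,t]$ with regular endpoints for $x$ there *corresponds* the subinterval between the crossings of $N_s$ and $N_t$ by $x'$.

**Lemma C.2.** *(a) Suppose the interval is $[-L,L]$ with $L$ large, and no passage of $x$ meeting it lasts longer than $L^{1/3}$. Then for subintervals of $[-L/2,L/2]$, the corresponding values of $A$, and of $B$, differ by at most $e^{-cL^{2/3}}$.*

*(b) Suppose the interval is finite or half-infinite, and each passage of $x$ meeting it at distance $\rho$ from its ends lasts at most $C_0\log(2+\rho)$. Then corresponding values of $A$ differ by $O(1)$. They differ by $o(1)$ as the distance of the subinterval from the ends grows. These bounds depend only on $C_0$.*

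*Proof.* (a) Let $|d|\le e^{-C_1L^{1/3}}$ with $C_1$ large. By (10) and (11), the continuation of $x'$ is a true orbit on $[-0.9L,0.9L]$ and stays within $\varepsilon_1$ of $x$ there. By Lemma C.1(b), it solves the equations (7) of $x$.

At least $cL^{2/3}$ blocks separate $[-L/2,L/2]$ from $\pm0.9L$. By (9), the two continuations therefore agree to within $e^{-cL^{2/3}}$ on the sections in $[-L/2,L/2]$. The case $d=0$ shows that the normal planes of $x$ and $x'$ at corresponding times agree to the same order.

So the two delays differ by at most $e^{-cL^{2/3}}$ on this ball of $d$, where their third derivatives are at most $e^{CL^{1/3}}$. Finite differences with step $e^{-cL^{2/3}/3}$ bound the differences of their first two derivatives, with a smaller $c$.

(b) Apply (a) around each block, with $L$ its distance from the ends, and sum. Blocks within a bounded distance of the ends contribute $O(1)$ by (10). ∎

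#### Step 4: Fluctuations of the delay

**Lemma C.3.** *Let $m=\mathbb EA(1)$ and $m_2=\mathbb EB(1)$. Set $\tilde A(t)=A(t)-tm$ and $\tilde B(t)=B(t)-tm_2$. Then:*

*(a) $\mathbb E|\tilde A(t)|^2+\mathbb E|\tilde B(t)|^2\le C(1+t)$.*

*(b) $T^{-1/2}\tilde A(T\,\cdot)$ converges in law, in $L^2[0,1]$ and at each fixed time, to a Brownian motion with some covariance matrix $V$.*

*(c) If $Vd=0$, there is $u\in L^2(\mu)$ such that $\tilde A(t)[d]=u(x(t))-u(x(0))$ almost surely, for each $t$.*

*Proof.* View $g=(A(1),B(1))$ as a function of the initial point. By (10), $g\in L^{2.1}(\mu)$, since $4.2<\nu$. By additivity,

$$(A(t),B(t))=\int_0^tg\circ\varphi_s\,ds+b-b\circ\varphi_t,\qquad b=\int_0^1(A(s),B(s))\,ds\in L^2(\mu).$$

So it suffices to study the integral.

*Approximation.* Let $G_L$ be the set of points $y$ such that all passages meeting $[-L,L]$ last at most $L^{1/3}$, and both $y$ and $\varphi_1y$ are at least $e^{-L}$ from the boundary of the cube. By (6) and transversality of the flow to the faces, $\mu(G_L^c)\le e^{-c_1L^{1/3}}$ for large $L$.

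If $y,y'\in G_L$ and $|y-y'|\le e^{-C_2L}$, their orbits stay $e^{-2L}$-close on $[-L,L]$. Their times $0^+$ and $1^+$ then differ by $O(e^{-2L})$. Lemma C.2(a) gives $|g(y)-g(y')|\le e^{-cL^{2/3}}$.

Truncate each component of $g$ at level $\pm H$, where $H=e^{c_1L^{1/3}/4}$, and call the result $\bar g$. Let $g_L(y)$ be the truncation at the same level of

$$\inf_{y'\in G_L}\big(\bar g(y')+2He^{C_2L}|y-y'|\big).$$

On $G_L$ this is within $e^{-cL^{2/3}}$ of $\bar g$. Since $g\in L^{2.1}$, we obtain

$$\|g_L\|_{\rm Lip}\le e^{CL},\qquad\|g-g_L\|_{L^2(\mu)}\le Ce^{-cL^{1/3}}.$$

*Consequences.* Take $L$ to be a small multiple of $t$ and apply (B3). The autocovariance of $g$ at lag $t$ is then $O(e^{-ct^{1/3}})$. This proves (a).

The same argument bounds the autocovariance of $g-g_L$ by $Ce^{-c\max(t,L)^{1/3}}$. Thus the variance of its integral over $[0,t]$ is at most $t$ times a constant that tends to zero with $1/L$. The functional central limit theorem for $g_L$ now gives (b).

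If $Vd=0$, the decay of the autocovariance shows that $\tilde A(t)[d]$ has bounded variance. A centered process with stationary increments and bounded variance has the form in (c), by [31]. ∎

#### Step 5: The degenerate directions are those that preserve periods

**Lemma C.4.** $K=\ker V\cap\ker m$.

*Proof.* Call an orbit *tempered* if its passage at time $t$ lasts $O(\log(2+|t|))$. By (6) and the Borel–Cantelli lemma, almost every orbit is tempered.

**Part I: $K\subset\ker V\cap\ker m$.** Suppose that $d\in K$ is not in the right-hand side. By Lemma C.3, $|A(t)[d]|\to\infty$ in probability.

Choose a set of positive measure whose orbits are tempered with a common constant. For small $\delta$, choose a subset $G$ of positive measure on which the position at the first block endpoint after time $0$ varies by at most $\delta$. By mixing, both $x(0)$ and $x(t)$ lie in $G$ with probability at least $\mu(G)^2/2$ for large $t$.

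On this event, let $t_a$ and $t_b$ be the first block endpoints after $0$ and $t$. Identify $N_{t_b}$ with $N_{t_a}$ along the flow. Up to the signs of the coordinates, this changes the last equation (7) by $O(\delta)$ in $C^0$ and by $o(1)$ in $C^1$ as $\delta\to0$. The cyclic system is therefore a $\frac23$-contraction. As in (9), its solution satisfies $|v_i|\le C\delta(2/3)^{n_i}$, where $n_i=\min(i-a,b-i)$.

Temperedness gives $q_i\ge c(1+n_i)^{-C}$. So for small $\delta$ all $Q_i$ are positive, and the durations change by $O(\delta)$ in total. We obtain a periodic orbit $\gamma$ within $\varepsilon_1/2$ of $x$ on $[t_a,t_b]$. It lies in $\Lambda$ by (B1).

Lemma C.2(b) now gives $A(t)[d]=\nabla P_\gamma\cdot d+O(1)=O(1)$, with probability bounded below. This is a contradiction.

**Part II: $\ker V\cap\ker m\subset K$.** Let $d$ lie in the left-hand side, and let $u$ be given by Lemma C.3(c). Fix a periodic orbit $\gamma$ of period $P$. We will compare two typical orbits that differ by one turn around $\gamma$.

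By Lusin's theorem, $u$ is continuous on a compact set $F$ outside the closed cube that carries more than $90\%$ of the measure outside the cube. Let $\Omega$ be the set of orbits with three properties:

- They are tempered.
- They visit $F$, and the outside of the cube, with the correct frequencies in both time directions.
- The function $u(x(t))-A(t)[d]$ is constant for almost every $t$.

By Birkhoff's and Fubini's theorems, $\mu(\Omega)=1$. If two orbits in $\Omega$ are asymptotic in one time direction, they are both in $F$ on a set of times of positive lower density. Along these times, their values of $u$ become arbitrarily close.

By (B2), choose a local unstable manifold $\mathcal U$, almost all of whose points lie in $\Omega$. It crosses the stable manifold of $\gamma$ transversally, at a point whose orbit we call $x_-$. Choose the phase of $\gamma$ so that $|x_-(t)-\gamma(t)|\to0$. Let $\mathcal U_\gamma$ be a short arc of the strong unstable manifold of $\gamma(0)$.

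By the inclination lemma, $\varphi_{nP}\mathcal U$ contains arcs converging to $\mathcal U_\gamma$ in $C^1$. So for each orbit $x_+$ starting on $\mathcal U_\gamma$ and each large $n$, there is an orbit $x_n$ starting on $\mathcal U$ that follows $x_-$ until time $nP$ and then converges to a time shift of $x_+$.

The stable foliation is $C^1$, so $x_+(0)\mapsto x_n(0)$ is a diffeomorphism onto its image. We can therefore choose $x_+$ so that every $x_n$ lies in $\Omega$. Then $x_-$ and $x_+$ are tempered, because in each time direction they are asymptotic to a tempered orbit.

The orbit $x_n$ is within $\varepsilon_1/2$ of $x_-$ on $(-\infty,nP]$. It is within $\varepsilon_1/2$ of $x_+(\cdot-nP)$ on $[t_0,\infty)$, for a fixed $t_0$.

Cut both $x_n$ and $x_{n+1}$ at the same regular time near $nP/2$, and apply Lemma C.2(b) on each side. Before the cut, both values of $A$ equal that of $x_-$, up to $o(1)$ as $n\to\infty$. After the cut, both equal values of $A$ along $x_+$, up to $o(1)$. The stretch of $x_+$ matched with $x_{n+1}$ contains one more turn around $\gamma$, which contributes $\nabla P_\gamma+o(1)$ by Lemma C.2(a).

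Hence, between corresponding points in the far past and far future, the values of $A[d]$ along $x_{n+1}$ and $x_n$ differ by $\nabla P_\gamma\cdot d+o(1)$, uniformly in the endpoints.

On the other hand, each value is the difference of $u$ at the endpoints. The two orbits lie in $\Omega$ and are asymptotic in both directions, up to a time shift. For fixed $n$, suitable endpoints therefore make the difference arbitrarily small. So $\nabla P_\gamma\cdot d=0$. ∎

#### Step 6: Conclusion

Let $(\beta,z)\in\mathcal T$, $d=\beta-\beta^*$, and $R=\|z-x\|$. We work on an event of probability at least $1-\eta$ on which the $O_P$ bounds below hold with fixed constants. This event does not depend on $(\beta,z)$.

*A first bound.* We have

$$\dot z-\dot x=f_d(x)+O\big((1+|d|)|z-x|\big).$$

If $d\ne0$, take the inner product with $\chi f_d(x)/|d|$, where $\chi(t)=\min(1,t,T-t)$, and integrate by parts. By (B4) and the ergodic theorem, $\int\chi|f_d(x)|^2\ge cT|d|^2$ for all $d$, with probability tending to one. So $cT|d|\le C(1+|d|)\int|z-x|$. For small $\varepsilon$ this gives

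$$|d|\le C\min(\varepsilon,R/\sqrt T). \tag{13}$$

Choose $\varepsilon$ so small that Lemma C.1(b) applies to $z$. By (12), every block lasts $O(\log T)$. Let $t_a$ and $t_b$ be the first and last block endpoints in $[1,T-1]$.

*Part (b).* By (8), every element of $\mathcal T$ has $Q_i\ge T^{-C}$. Suppose two elements have values of $(\beta,z(t_a),z(t_b))$ that differ by $\delta$. By (9), their crossing points differ by $O(\delta)$. Their durations then differ by at most $T^C\delta$.

By Lemma C.1(a), and Gronwall's inequality on the two end pieces, the trajectories differ by at most $T^C\delta$. Since $(\beta,z(t_a),z(t_b))$ ranges over a bounded subset of $\mathbb R^{p+6}$, this proves (b).

*Part (a).* Let $R\le1$. By (12) and (13), the continuation $v(\beta)$ is a true orbit on $[0,T]$. Gronwall's inequality on unit intervals gives $\sup|z-x|\le CR$. So by (9), the crossing points of $z$ in $[T/4,3T/4]$ are within $CR\,2^{-cT/\log T}$ of $v(\beta)$.

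Let $\mathcal J$ be the set of regular times in $[T/4,3T/4]$. For $t\in\mathcal J$, the orbit $z$ crosses $N_t$ at a time $t+\theta(t)$ with $|\theta(t)|\le C|z(t)-x(t)|$. The previous paragraph gives

$$\theta(t)=\theta_0+\Theta_d(t)+O(R/T)$$

for a constant $\theta_0$. Thus $\|\theta_0+\Theta_d\|_{L^2(\mathcal J)}\le CR$.

Write $d=d_0+d_1$ with $d_0\in\ker V$ and $d_1\perp\ker V$, and set $\kappa=m[d]+m_2[d]$. By (10) and (12),

$$\Theta_d(t)=\kappa t+\tilde A(t)[d_1]+\tilde A(t)[d_0]+\tilde B(t)[d]+O(T|d|^3).$$

By Lemma C.3, the last three terms have $L^2$ norms at most $C\sqrt T|d|$, $CT|d|^2$ and $CT^{3/2}|d|^3$. Each is at most $CR$ by (13). Therefore

$$\|\theta_0+\kappa t+\tilde A(t)[d_1]\|_{L^2(\mathcal J)}\le CR. \tag{14}$$

Put $t=Ts$. By the ergodic theorem, the indicator of $\mathcal J/T$ converges weakly to a positive constant on $[\frac14,\frac34]$. Consider the Gram matrix on $\mathcal J/T$ of the functions $1$, $s$, and the components of $T^{-1/2}\tilde A(Ts)$ on $(\ker V)^\perp$.

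By Lemma C.3(b), it converges in law to a multiple of the Gram matrix of $1$, $s$, and the components of a nondegenerate Brownian motion. Almost surely, every nonzero combination of these components has positive quadratic variation, so the limit is nonsingular. Hence (14) gives

$$T^3\kappa^2+T^2|d_1|^2\le CR^2.$$

Finally, $|m[d]|\le|\kappa|+C|d|^2\le CR/T$. By Lemma C.4,

$$\mathrm{dist}(d,K)\le C\big(|d_1|+|m[d]|\big)\le CR/T.$$

Together with (13), this proves (3). ∎

### C.2 Proof of Theorem 3.2

**Honesty.** Suppose the data come from $(\beta,z)\in\mathcal M_k$. There are at most $e^\ell$ windows, and each integral in (4) has law $N(0,2\sigma^2hI)$. So for large $T$, the true pair fails the screening with probability at most $1/40$.

Given $Y^+$, the likelihood ratio $\exp(\mathcal L^-(\hat z)-\mathcal L^-(z))$ has mean $1$. By Markov's inequality, the true pair fails the last step with probability at most $1/40$.

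**Width.** On Lorenz data, $(\beta^*,x)$ passes the screening with probability tending to one. By (4) and the speed bound, every kept pair then satisfies

$$\sup|z-x|\le20\sigma\sqrt{\ell/h}+2Mh\to0.$$

So all kept pairs lie in $\mathcal T$.

Condition on an $x$ for which Theorem 3.1 holds. Let $W^\pm$ be the standard Brownian motions driving $Y^\pm$, and let $G^\pm(z)=\int(z-x)\cdot dW^\pm$. Then

$$\mathcal L^\pm(z)-\mathcal L^\pm(x)=-\frac{\|z-x\|^2}{4\sigma^2}+\frac{G^\pm(z)}{\sqrt2\,\sigma}.$$

By Theorem 3.1(b), $\mathcal T$ is covered by $e^{C\ell}$ balls of radius $\sigma$. Dudley's entropy bound shows that the expected oscillation of $G^\pm$ over the part of $\mathcal T$ in each ball is at most $C\sigma\sqrt\ell$. Gaussian concentration and a union bound give, with probability tending to one,

$$|G^\pm(z)|\le C\sqrt\ell\,(\|z-x\|+\sigma)\quad\text{on }\mathcal T.$$

Since $\mathcal L^+(\hat z)\ge\mathcal L^+(x)-1$, we get $\|\hat z-x\|\le C\sigma\sqrt\ell$. Hence $\mathcal L^-(\hat z)\ge\mathcal L^-(x)-C\ell$. Every pair used in $I_j$ therefore has $\mathcal L^-(z)\ge\mathcal L^-(x)-C\ell$, which forces $\|z-x\|\le C\sigma\sqrt\ell\le1$. By (3), $d=\beta-\beta^*$ satisfies

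$$|d|\le C\sigma\sqrt{\ell/T},\qquad\mathrm{dist}(d,K)\le C\sigma\sqrt\ell/T.$$

The first bound proves the claim for general $j$. It also shows that $\mathcal S=\mathrm{supp}(\beta)$ contains $\mathrm{supp}(\beta^*)$.

If term $j$ is $k$-fast, the coordinate $d_j$ vanishes on $K\cap\mathbb R^{\mathcal S}$. So $|d_j|\le C\,\mathrm{dist}(d,K)$ on $\mathbb R^{\mathcal S}$. There are finitely many supports, and the second bound finishes the proof. ∎

### C.3 Proof of Theorem 3.3

Suppose that, with probability at least $0.95$ over $x$, the model class contains a pair $(\beta,z)$ with $\|z-x\|\le\sigma/10$. By Pinsker's inequality, the two laws of the data are then within $0.05$ in total variation. Given such an $x$, an honest interval contains both $\beta_j^*$ and $\beta_j$ with probability at least $0.85$. Since $0.95\cdot0.85>0.8$, it suffices to construct such pairs.

Fix a direction $d$ with $|\mathrm{supp}(\beta^*)\cup\mathrm{supp}(d)|\le k$, and let $\delta\le T^{-1/2}$. Let $z_0$ be the continuation of $x$ for $\beta^*+\delta d$. By (12), it is a true orbit on $[-T,2T]$ with probability tending to one. We remove its mean delay by rescaling time:

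$$\kappa=\delta\,m[d]+\delta^2m_2[d],\qquad z(t)=z_0((1+\kappa)t),\qquad\beta=(1+\kappa)(\beta^*+\delta d).$$

Then $(\beta,z)\in\mathcal M_k$ for large $T$. By (11),

$$|z(t)-x(t)|\le C|\Theta_{\delta d}(t)-\kappa t|+C\delta/q(t).$$

By (10), (12) and Lemma C.3(a),

$$\|z-x\|\le C\delta\|\tilde A[d]\|+O_P\big(\delta\sqrt T+\delta^2T+\delta^3T^{3/2}\big).$$

(a) Take $d\in K$ from Definition 2.1 and $\delta=c\sigma/\sqrt T$. By Lemmas C.3(c) and C.4, $m[d]=0$ and $\|\tilde A[d]\|=O_P(\sqrt T)$. So $\|z-x\|=O_P(c\sigma)$, while $\beta_j-\beta_j^*=\delta d_j+O(\delta^2)$. Choose $c$ small.

(b) Take $d$ to be the $j$-th coordinate vector and $\delta=c\sigma/T$. By Lemma C.3(a), $\|\tilde A[d]\|=O_P(T)$. Again $\|z-x\|=O_P(c\sigma)$, while $\beta_j=(1+\kappa)\delta$.

(c) Add $\delta=c\sigma/\sqrt T$ to coefficient $j$, and restart the solution from $x(n)$ at each integer $n$. Gronwall's inequality gives $\|z-x\|\le C\delta\sqrt T=Cc\sigma$. ∎

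### C.4 Proof of Theorem 4.1

For a periodic orbit $\gamma$, let $w$ be the periodic solution of $\dot w=-Df(\gamma)^{\top}w$ with $w\cdot f=1$. Pairing $w$ with the variational equation over one period gives the classical formula

$$\nabla P_\gamma\cdot d=-\oint_\gamma w\cdot f_d\,dt. \tag{15}$$

For a vector field $h$, write $[f,h]=Dh\,f-Df\,h$. Along $\gamma$ we have

$$\tfrac{d}{dt}(w\cdot h)=w\cdot[f,h]. \tag{16}$$

**Part (a).** By (15) and (16), the coefficient vector of $[f,h]$ lies in $K$ whenever $h$ is polynomial of degree less than $D$. Put $n_\alpha=10\alpha_1+\alpha_2+\frac83\alpha_3$. Direct differentiation shows the following.

- The field $[f,x^\alpha\mathbf e_2]$ has at most seven terms. The coefficient of $x^\alpha\mathbf e_1$ is $-10$, and that of $x^\alpha\mathbf e_2$ is $1-n_\alpha$.
- The field $[f,x^\alpha\mathbf e_3]$ has at most six terms. The coefficient of $x^\alpha\mathbf e_3$ is $\frac83-n_\alpha$.

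These coefficients vanish only for the true terms $x_2\mathbf e_2$ and $x_3\mathbf e_3$. So every absent term of degree less than $D$ occurs in an element of $K$ with at most seven terms, and is $14$-slow.

**Part (b).** We find a combination of period gradients that vanishes on the true terms but on few other monomials.

*Step 1: Two algebraic obstructions.* Suppose $w_i\equiv0$ on $\gamma$. By (16), $w$ annihilates $\mathbf e_i$, $[f,\mathbf e_i]$ and $[f,[f,\mathbf e_i]]$, so their determinant vanishes on $\gamma$. For $i=1,2,3$, these determinants are nonzero multiples of $x_2(28-5x_3)$, $x_1$ and $x_1^2$.

Next, let $S$ be a diagonal sign matrix other than the identity and the Lorenz symmetry $S_0=\mathrm{diag}(-1,-1,1)$. Then $f(x)\times Sf(Sx)$ is a nonzero polynomial field. If $S\gamma$ meets a periodic orbit in infinitely many points, the two analytic curves coincide, and this field vanishes on $\gamma$.

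Let $Z$ be a proper algebraic set containing all these zero sets and the coordinate planes.

*Step 2: Choosing the orbits.* By (B2) and (B4), some periodic orbit $\gamma$ has a transverse homoclinic point $y\notin Z$. There are periodic orbits $\gamma_n$, with periods $P_n\to\infty$, such that $\gamma_n(0)\to y$ and $\gamma_n(P_n/2)$ approaches $\gamma$.

If $S_0\gamma_n=\gamma_n$, then $S_0$ shifts $\gamma_n$ by half a period. If this held infinitely often, we would have $S_0y\in\gamma$. That is impossible because $y$ is not periodic.

We can therefore choose eight orbits $\gamma^1,\dots,\gamma^8$ with distinct periods, none symmetric and none contained in $Z$. None is the mirror image of another, since mirror images have equal periods.

There are only seven true terms, so some combination $\sum_rc_r\nabla P_{\gamma^r}$ with $c\ne0$ vanishes on all of them. By (15), an absent term $x^\alpha\mathbf e_i$ is $8$-fast whenever

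$$\Phi_i(\alpha)=\sum_rc_r\oint_{\gamma^r}w_i\,x^\alpha\,dt\ne0.$$

*Step 3: Most of these moments are nonzero.* Let $\Gamma$ be the union of the orbits with $c_r\neq0$. By Step 1 and analyticity, there is a finite set $E\subset\Gamma$ such that at every other point of $\Gamma$, $w_i\ne0$ and the point is determined by $(|x_1|,|x_2|,|x_3|)$.

For $\omega\in(0,\infty)^3$, maximize $\sum_l\omega_l\log|x_l|$ over $\Gamma$. The maximum is a finite convex function of $\omega$, so it is differentiable almost everywhere. At such $\omega$, all maximizers have the same absolute coordinates.

A given point can be a maximizer only if $\sum_l\omega_lf_l(x)/x_l=0$. This confines $\omega$ to a plane. So for almost every $\omega$, the maximizer is unique and lies outside $E$.

Fix such an $\omega$ with $\sum_l\omega_l=1$. On a short arc around the maximizer, $w_i$ and the coordinates have constant nonzero signs. If $\alpha/|\alpha|$ is near $\omega$, the contribution of this arc to $\Phi_i(\alpha)$ exceeds that of the rest of $\Gamma$ by a factor exponential in $|\alpha|$. Hence $\Phi_i(\alpha)\neq0$ for all large $\alpha$ in an open cone around $\omega$.

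Finitely many such cones cover all directions except a set of arbitrarily small measure. The directions of the lattice points with $|\alpha|\le D$ become equidistributed as $D\to\infty$. So the fraction of terms with $\Phi_i(\alpha)=0$ tends to zero. ∎
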